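\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{plain}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{cor}{\textbf{Corollary}}
\theoremstyle{definition}
\newtheorem{defn}{\textbf{Definition}}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{The Price of Marginal Information in\\ Distribution-aware $\ell_1$ Analysis Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weights in $\ell_1$ analysis minimization are usually designed from the marginal distributions of the analysis coefficients. We determine how well any such design can perform. Suppose that some unknown weights recover the signals of a prior exactly from about $M$ Gaussian measurements. For every analysis operator and every prior, we give a convex program that uses only the mean magnitudes of the coefficients and returns weights with error $\mathcal{O}(\sqrt{M/m})$ from $m$ measurements. We then prove a matching lower bound. For every fixed $k$, it holds even for designs that know the joint law of every $k$ coefficients, and its constant does not depend on $k$. Thus, in the worst case, marginals of any fixed order are worth no more than the mean magnitudes, and they cannot deliver exact recovery. In contrast, a linear program built from training sign patterns attains the optimal threshold for exact recovery. Finally, the usual design criterion, the expected statistical dimension, is NP-hard to minimize within a factor proportional to the signal dimension.
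\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} signals $\bm{x}\in\R^n$ become sparse only after an analysis operator $\Om=[\bm{\omega}_1,\dots,\bm{\omega}_p]^T\in\R^{p\times n}$ is applied to them \cite{candes,nam}. When $\bm{x}$ is random and something is known about its distribution $\mu$, it is natural to recover it from $\bm{y}=\bm{Ax}\in\R^m$ by solving
\begin{align}
\mathsf{P}_{\Om,\bm{v}}:~~\min_{\bm{z}\in\R^n}f_{\bm{v}}(\bm{z}):=\sum_{i=1}^p v_i|\bm{\omega}_i^T\bm{z}|\quad\text{s.t.}\quad \bm{Az}=\bm{y},
\end{align}
with positive weights $\bm{v}$ adapted to $\mu$.

Takbiri and Daei \cite{takbiri} ask how to choose these weights optimally. Their criterion is the expected number of required measurements. They minimize a surrogate for it that involves two statistics of each coefficient, namely its probability of being non-zero and its expected sign. On numerical evidence, they call the resulting weights near-optimal.

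Marginal statistics are attractive because they are much easier to estimate than a joint law. This leads to a question that is independent of any particular surrogate: \emph{how close to the best weights can one get from marginal information?} We answer it up to an absolute constant, for marginals of every fixed order.

\subsection{Contributions, Prior Arts and Key Differences}
For $\Om=\bm{I}_n$, weights have been derived from support probabilities or support estimates in \cite{khaj,tanaka,flinth,diaz}. In that case the standard bound on the number of measurements is a sum over coordinates, so marginals enter naturally. The expected statistical dimension was introduced as a criterion in \cite{diaz}. For general operators, \cite{daei} and \cite{takbiri} minimize upper-bound expressions, the latter building on \cite{genzel}. Neither proves a comparison with the best weights.

Optimal regularizers have also been studied through restricted isometry conditions \cite{traonmilin} and through maximum likelihood \cite{leong}. The criterion of \cite{leong} is the closest in form to ours. It minimizes the mean of the regularizer under a volume normalization, whereas we normalize by a Gaussian distance.

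Let $m^\star$ be the number of measurements needed by the best weights (Definition \ref{def.bench}). Our results are as follows.
\begin{enumerate}
\item For every $\Om$ and $\mu$, weights computed from the $p$ numbers $\E|\bm{\omega}_i^T\bm{x}|$ have error $\mathcal{O}(\sqrt{m^\star/m})$ and are robust to noise (Theorem \ref{thm.upper}). Unlike the designs above, ours minimizes what is essentially a \emph{lower} bound on the sample complexity.
\item No rule based on marginals of any fixed order improves this guarantee by more than an absolute constant (Theorem \ref{thm.lower}). This is our main result. In addition, an elementary example with a nearly tight frame shows that the weights of \cite{takbiri} can be suboptimal by a factor of order $n$.
\item The threshold $m^\star$ is attained, up to a lower-order term when $m^\star\gg\log p$, by a linear program that uses $\mathcal{O}(p)$ training sign patterns (Theorem \ref{thm.lp}).
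\item Even when $\mu$ is fully known, it is NP-hard to decide whether the optimal expected statistical dimension is $\mathcal{O}(1)$ or of order $n$ (Theorem \ref{thm.hard}).
\end{enumerate}

Several of our tools are borrowed. The passage from Gaussian distance to error is the low $M^*$ argument \cite{pajor,gordon}, and the use of concentration to fix a random scale follows \cite{foygel}. Distributions with equal $k$-wise marginals are studied in \cite{bogdanov}. Lemma \ref{lem.moment} is a variant, with geometric nodes, of the dual polynomial in \cite{spalek}. Theorem \ref{thm.lp} applies the scenario argument of \cite{calafiore}; see \cite{fatemi} for generalization bounds in inverse optimization. Theorem \ref{thm.hard} is a reduction from \cite{gr}. Hardness results for other tuning problems appear in \cite{sharma}.

\subsection{Outline}
Section \ref{sec.geo} collects the geometric tools, and Section \ref{sec.main} states the results. Section \ref{sec.ex} works out the elementary example, and Section \ref{sec.con} concludes. The proofs are in the Appendix.

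\subsection{Notation}
The vector $\bm{g}$ and the matrix $\bm{A}\in\R^{m\times n}$ have i.i.d. standard Gaussian entries and are independent of $\bm{x}$. A \emph{prior} is a probability distribution on the closed Euclidean unit ball of $\R^n$. The support of $\Om\bm{x}$ is $\mathcal{S}$, and its complement is $\overline{\mathcal{S}}$. We write $\|\cdot\|$ for the Euclidean norm (the operator norm for $\bm{A}$), $\|\cdot\|_F$ for the Frobenius norm, $\mathcal{P}_{\mathcal{C}}$ for the projection onto $\mathcal{C}$, and $t^-:=\max\{-t,0\}$.

\section{Convex Geometry}\label{sec.geo}
\subsection{Descent Cones}
The function $f_{\bm{v}}$ is the support function of the symmetric polytope
\begin{align}
Z_{\bm{v}}:=\{\Om^T\bm{t}:|t_i|\le v_i\text{ for all }i\},
\end{align}
and $\partial f_{\bm{v}}(\bm{x})=\{\bm{z}\in Z_{\bm{v}}:\langle\bm{z},\bm{x}\rangle=f_{\bm{v}}(\bm{x})\}$. Its directional derivative is
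\begin{align}
f'_{\bm{v}}(\bm{x};\bm{h})=\sum_{i\in\mathcal{S}}v_i\,{\rm sgn}(\bm{\omega}_i^T\bm{x})\,\bm{\omega}_i^T\bm{h}+\sum_{i\in\overline{\mathcal{S}}}v_i|\bm{\omega}_i^T\bm{h}|.
\end{align}
Since $f_{\bm{v}}$ is piecewise linear, its descent cone is $\mathcal{D}(f_{\bm{v}},\bm{x})=\{\bm{h}:f'_{\bm{v}}(\bm{x};\bm{h})\le0\}$. The polar of this cone is $\bigcup_{t\ge0}t\,\partial f_{\bm{v}}(\bm{x})$.

\subsection{Statistical Dimension and Recovery Conditions}
The statistical dimension of a closed convex cone is $\delta(\mathcal{C}):=\E\|\mathcal{P}_{\mathcal{C}}(\bm{g})\|^2=\E\,\dist^2(\bm{g},\mathcal{C}^\circ)$. We put $\delta(\bm{v},\bm{x}):=\delta(\mathcal{D}(f_{\bm{v}},\bm{x}))$. This number locates the transition of $\mathsf{P}_{\Om,\bm{v}}$ from failure to success \cite{almt}.

A cone that contains $d$ orthogonal rays has $\delta\ge d/2$. In the other direction, split $\bm{h}=(\bm{h}_0,\bm{h}_1,\dots)$ into orthogonal blocks of dimensions $n_0,n_1,\dots$. If $\|\bm{h}_l\|\le b_l\|\bm{h}_0\|$ for all $\bm{h}\in\mathcal{C}$ and $l\ge1$, then $\|\mathcal{P}_{\mathcal{C}}(\bm{g})\|\le\|\bm{g}_0\|+\sum_{l\ge1}b_l\|\bm{g}_l\|$. Hence
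\begin{align}\label{eq.thin}
\sqrt{\delta(\mathcal{C})}\le\sqrt{n_0}+\sum_{l\ge1}b_l\sqrt{n_l}.
\end{align}

We use two standard consequences of Gordon's min-max comparison and Gaussian concentration.
\begin{prop}[\cite{gordon}; see also \cite{crpw}]\label{prop.gordon}
Fix $\bm{v}$, $\bm{x}$ and $u>0$. Each of the following holds with probability at least $1-{\rm e}^{-u^2/2}$.

(a) The vector $\bm{x}$ is the unique solution of $\mathsf{P}_{\Om,\bm{v}}$, provided that $\sqrt{m-1}>\sqrt{\delta(\bm{v},\bm{x})}+u$.

(b) $\displaystyle\min_{\|\bm{h}\|=1}\big(\|\bm{Ah}\|+f_{\bm{v}}(\bm{h})\big)\ge\sqrt{m-1}-\E\max_{\|\bm{h}\|=1}\big(\langle\bm{g},\bm{h}\rangle-f_{\bm{v}}(\bm{h})\big)-u$.
\end{prop}

\begin{defn}\label{def.bench}
The optimal sample complexity and the optimal expected statistical dimension of a prior $\mu$ are
\begin{align}
m^\star(\mu):=\inf_{\bm{v}>0}\ \operatorname*{ess\,sup}_{\bm{x}\sim\mu}\ \delta(\bm{v},\bm{x}),\qquad
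\overline{m}(\mu):=\inf_{\bm{v}>0}\ \E_{\bm{x}\sim\mu}\,\delta(\bm{v},\bm{x}).
\end{align}
\end{defn}

\subsection{Random Subspaces}
\begin{prop}[{\cite[Chapter 5]{agm}}]\label{prop.sub}
There are an absolute integer $C_0\ge4$ and an absolute constant $\kappa\in(0,1]$ such that, for $q=C_0m$, each of the following has probability tending to one as $m\to\infty$.

(a) A uniformly random subspace $E\subset\R^q$ of codimension $m$ satisfies $\|\bm{\zeta}\|_1\ge\kappa\sqrt{q}\|\bm{\zeta}\|$ for all $\bm{\zeta}\in E$.

(b) A uniformly random subspace $V\subset\R^q$ of dimension $2m$ satisfies $\sum_i\gamma_i^-\ge\frac13\sqrt{q}\|\bm{\gamma}\|$ for all $\bm{\gamma}\in V$.
\end{prop}
Part (b) is Milman's theorem on Lipschitz functions, applied to the $1$-Lipschitz function $q^{-1/2}\sum_i\gamma_i^-$, whose spherical mean is at least $1/\sqrt{2\pi}>1/3$. It fixes $C_0$. Part (a) is Kashin's theorem, which holds for any proportional codimension.

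\section{Main Results}\label{sec.main}
\subsection{Weights from Mean Magnitudes}
Let $a_i:=\E_{\bm{x}\sim\mu}|\bm{\omega}_i^T\bm{x}|$, and consider the cost
\begin{align}\label{eq.R}
R(\bm{v}):=\Big(\sum_{i=1}^pa_iv_i\Big)^2+\E\,\dist^2(\bm{g},Z_{\bm{v}}),\qquad\bm{v}\ge0.
\end{align}
It is continuous and convex, because $\dist^2(\bm{g},Z_{\bm{v}})$ is the minimum of $\|\bm{g}-\Om^T\bm{t}\|^2$ under the jointly convex constraints $|t_i|\le v_i$. It involves neither supports nor signs. Nevertheless, it is controlled by the optimal sample complexity.

\begin{lem}\label{lem.R}
For every $\Om$ and every prior $\mu$, we have $\inf_{\bm{v}>0}R(\bm{v})\le\big(\sqrt{m^\star(\mu)}+\sqrt6\big)^2$.
\end{lem}
Proof. See Appendix \ref{app.R}.

\begin{thm}\label{thm.upper}
Let $\Om$ and $\mu$ be arbitrary. Let $\bm{v}>0$ satisfy $R(\bm{v})\le\inf R+1$, and put $\rho:=\sqrt{m^\star(\mu)}+3$. Then $\E_{\bm{x}\sim\mu}f_{\bm{v}}(\bm{x})\le\rho$. Moreover, if $u>0$ and $\sqrt{m-1}>\rho+u$, the following holds with probability at least $1-{\rm e}^{-u^2/2}$. For all $\bm{x}$, $\bm{y}$ and $\varepsilon\ge\|\bm{y}-\bm{Ax}\|$, every minimizer $\widehat{\bm{x}}$ of $f_{\bm{v}}(\bm{z})$ subject to $\|\bm{y}-\bm{Az}\|\le\varepsilon$ satisfies
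\begin{align}\label{eq.err}
\|\widehat{\bm{x}}-\bm{x}\|\le\frac{2\,(f_{\bm{v}}(\bm{x})+\varepsilon)}{\sqrt{m-1}-\rho-u}.
\end{align}
\end{thm}
Proof. See Appendix \ref{app.upper}.

\begin{rem}(Required knowledge)
These weights do not depend on $m$, $m^\star$ or the noise level. No independence is assumed, and the coherence, redundancy and condition number of $\Om$ do not appear.
\end{rem}

\subsection{The Limit of Marginal Information}
One might expect richer statistics to give a faster decay than \eqref{eq.err}, since the best weights have zero error. We now show that they do not.

\begin{defn}
A \emph{rule of order $k$} is any measurable map that produces positive weights from $\Om$, $\bm{A}$, a bound $M$ on $m^\star(\mu)$, and the joint laws of all $k$-tuples of entries of $\Om\bm{x}$.
\end{defn}
The design of \cite{takbiri} and that of Theorem \ref{thm.upper} have order one. No limit is placed on the computation that a rule may perform.

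\begin{thm}\label{thm.lower}
There are absolute constants $c>0$ and $L\in\mathbb{N}$, and for each $k\ge1$ a constant $C_k$, with the following property. For all $M\ge C_k$ and $m\ge C_kM$, there exist an operator $\Om$ of full column rank with $n\le p\le C_km$ and priors $\mu_1,\dots,\mu_L$ such that:
\begin{enumerate}
\item any $k$ entries of $\Om\bm{x}$ have the same joint law under all the $\mu_\theta$;
\item $m^\star(\mu_\theta)\le M$ for every $\theta$;
\item for every rule of order $k$ there is a $\theta$ such that, with probability at least $0.9$ over $\bm{A}$ and $\bm{x}\sim\mu_\theta$, every solution $\widehat{\bm{x}}$ of $\mathsf{P}_{\Om,\bm{v}}$ with the weights of the rule satisfies
\begin{align}
\|\widehat{\bm{x}}-\bm{x}\|>c\sqrt{M/m}.
\end{align}
\end{enumerate}
\end{thm}
Proof. See Appendix \ref{app.lower}.

Let $\mathcal{E}_k(M,m)$ be the infimum of the errors that a rule of order $k$ can guarantee with probability at least $1/2$, for all operators of all sizes and all priors with $m^\star\le M$.

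\begin{cor}\label{cor.main}
For every $k$, after enlarging $C_k$ if necessary, all $M\ge C_k$ and $m\ge C_kM$ satisfy
\begin{align}
c\sqrt{M/m}\ \le\ \mathcal{E}_k(M,m)\ \le\ \mathcal{E}_1(M,m)\ \le\ 7\sqrt{M/m}.
\end{align}
\end{cor}
\begin{proof}
The first inequality is Theorem \ref{thm.lower}, and the second is trivial. For the third, use Theorem \ref{thm.upper} with $u=3$ and $\varepsilon=0$. By Markov's inequality, $f_{\bm{v}}(\bm{x})\le3\rho$ with probability at least $2/3$.
\end{proof}

\begin{rem}(Accuracy and exact recovery)
For a small target error $\epsilon$, marginal designs need of order $m^\star/\epsilon^2$ measurements in the worst case. Taking $M=C_k$ gives arbitrarily large instances in which $m^\star$ is bounded, while every rule of order $k$ fails to recover exactly with $m\ge n/C_k$ measurements.
\end{rem}

\begin{rem}(Idea of the construction)
The operator ties each of many coordinates to zero through parallel chains of rows, grouped into $L$ bundles. In one hidden bundle, most chains are at rest. In the other bundles, most chains pull the coordinate away from zero. The number of active segments in a chain is usually $0$ in the first case and $1$ in the second, yet the two laws share $k$ moments. Their second moments are bounded independently of $k$, and this is why $c$ is absolute.
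\end{rem}

\subsection{Optimal Weights from Training Signals}
The obstruction in Theorem \ref{thm.lower} is a lack of information, and complete sign patterns remove it. For a pair $(\bm{x},\bm{A})$, let $\mathcal{V}(\bm{x},\bm{A})$ be the polyhedron of all $\bm{v}\ge\bm{1}$ for which there are $\bm{t}$ and $\bm{\lambda}$ with
\begin{align}\label{eq.lp}
\Om^T\bm{t}=\bm{A}^T\bm{\lambda},\qquad t_i=v_i\,{\rm sgn}(\bm{\omega}_i^T\bm{x})\ \ (i\in\mathcal{S}),\qquad|t_i|\le v_i-1\ \ (i\in\overline{\mathcal{S}}).
\end{align}
Given independent training signals $\bm{x}_1,\dots,\bm{x}_N\sim\mu$, draw independent copies $\bm{A}_1,\dots,\bm{A}_N$ of $\bm{A}$. Let $\widehat{\bm{v}}$ be the lexicographically smallest point of $\bigcap_j\mathcal{V}(\bm{x}_j,\bm{A}_j)$, or $\bm{1}$ if this set is empty. It is computed by linear programming from the vectors ${\rm sgn}(\Om\bm{x}_j)$.

\begin{thm}\label{thm.lp}
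Let $\Om$ and $\mu$ be arbitrary and let $\eta\in(0,1)$. Suppose that $N\ge2p/\eta$ and
\begin{align}
\sqrt{m-1}>\sqrt{m^\star(\mu)}+\sqrt{2\log(2(N+1)/\eta)}.
\end{align}
Then a fresh $\bm{x}\sim\mu$ is the unique solution of $\mathsf{P}_{\Om,\widehat{\bm{v}}}$ with probability at least $1-\eta$ over the training data, $\bm{x}$ and $\bm{A}$.
\end{thm}
Proof. See Appendix \ref{app.lp}.

\subsection{Expected Sample Complexity}
Our benchmark so far has been $m^\star$, whereas \cite{diaz,takbiri} aim at $\overline{m}$. For general operators, the latter goal is intractable even with complete information.

\begin{thm}\label{thm.hard}
Fix any $n\ge5000$. Given a rational operator $\Om\in\R^{p\times n}$ and a list of rational signals carrying the uniform prior $\mu$, it is NP-hard to distinguish $\overline{m}(\mu)\le27$ from $\overline{m}(\mu)\ge n/170$.
\end{thm}
Proof. See Appendix \ref{app.hard}.

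\begin{rem}(Sharpness)
Since $\frac12\le\delta(\bm{v},\bm{x})\le n$ for $\bm{x}\neq\bm{0}$, arbitrary weights are optimal within a factor $2n$. The gap in Theorem \ref{thm.hard} therefore has the largest possible order. Here $p$ and the length of the list grow while $n$ stays fixed.
\end{rem}

\section{An Explicit Example}\label{sec.ex}
The operators in Theorem \ref{thm.lower} are ill-conditioned. For rules of order one, exact recovery already fails on nearly tight frames.

\begin{prop}\label{prop.ex}
For each $n\ge7$ there are an operator with $p\le6n$ and condition number at most $1.01$, and two priors with the same one-dimensional marginals of $\Om\bm{x}$ and with $m^\star\le7$, such that every $\bm{v}>0$ has $\E\,\delta(\bm{v},\bm{x})\ge(n-6)/12$ under one of the two priors.
\end{prop}
\begin{proof}
Write $\bm{x}=(\bm{b},\bm{\zeta})$, where $\bm{b}=(b_{le})\in\R^6$ consists of two triples ($l=1,2$ and $e=1,2,3$) and $\bm{\zeta}\in\R^{n-6}$. Put $\tau=n^{-2}/100$. The rows of $\Om$ are the functionals $\sqrt6\,b_{le}$ and $\zeta_i+\tau b_{le}$. All singular values lie within $\tau\sqrt n$ of $\sqrt6$.

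Under $\mu_\theta$, $\theta\in\{1,2\}$, let $\bm{\zeta}=\bm{0}$. Triple $\theta$ has one uniformly chosen entry equal to $\frac12$ and two zeros. The other triple is $(\frac12,\frac12,\frac12)$ with probability $\frac13$ and is zero otherwise. The marginals agree.

Give the row $\zeta_i+\tau b_{le}$ the weight $1$ if $l=\theta$ and $\frac16$ otherwise. Give the remaining six rows the weight $\tau$. Then
\[
f'_{\bm{v}}(\bm{x};(\bm{b}',\bm{\zeta}'))\ge\big(2-1-\tfrac12\big)\|\bm{\zeta}'\|_1-\sqrt6\,\tau n\|\bm{b}'\|.
\]
By \eqref{eq.thin}, $\delta(\bm{v},\bm{x})\le6(1+2\tau n^{3/2})^2\le7$.

Now let $\bm{v}$ be arbitrary. For some $\theta$, at least half of the indices $i$ carry no more weight on triple $\theta$ than on the other triple. Under $\mu_\theta$, the other triple is positive with probability $\frac13$. In that event, decreasing any one of these $\zeta_i$ is a descent direction, so $\delta(\bm{v},\bm{x})\ge(n-6)/4$.
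\end{proof}

\section{Conclusion}\label{sec.con}
We found the worst-case value of marginal information for weighted $\ell_1$ analysis minimization. Mean magnitudes always give error of order $\sqrt{m^\star/m}$, and marginals of any fixed order guarantee nothing better. Exact recovery at the optimal threshold is available from training sign patterns, while optimizing the average threshold is NP-hard. The negative results concern specially constructed operators and dependent coefficients. They do not conflict with the experiments of \cite{takbiri}, and they leave room for better guarantees for particular wavelet frames. We have not optimized the constants, and $C_k$ grows rapidly with $k$.

\appendix
\subsection{Proof of Lemma \ref{lem.R}}\label{app.R}
Fix $\bm{v}>0$. Write $f=f_{\bm{v}}$, $Z=Z_{\bm{v}}$, $M=\operatorname{ess\,sup}\delta(\bm{v},\bm{x})$ and $F=\sum_ia_iv_i=\E f(\bm{x})$. By continuity of $R$, it suffices to show that $\inf_{t\ge0}R(t\bm{v})\le(\sqrt M+\sqrt6)^2$. If $F=0$, then $\Om\bm{x}=\bm{0}$ almost surely, and $R(t\bm{v})\to\dim{\rm null}(\Om)=M$ as $t\to\infty$. So assume $F>0$.

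The event $f(\bm{x})\ge F$ has positive probability. We can therefore fix $\bm{x}$ with $\|\bm{x}\|\le1$, $f(\bm{x})\ge F$ and $\delta(\bm{v},\bm{x})\le M$. Let $\bm{z}_\pm\in t_\pm\partial f(\bm{x})$ be the projections of $\pm\bm{g}$ onto the polar of the descent cone, and put $\bar t=(t_++t_-)/2$. Since $Z$ is convex and symmetric,
\[
\frac{\bm{z}_+-\bm{z}_-}{2}\in\bar tZ,\qquad\text{while}\qquad\Big\|\frac{\bm{z}_++\bm{z}_-}{2}\Big\|\ge\Big\langle\frac{\bm{z}_++\bm{z}_-}{2},\bm{x}\Big\rangle=\bar tf(\bm{x})\ge\bar tF.
\]
The parallelogram law gives
\[
\frac{\|\bm{g}-\bm{z}_+\|^2+\|\bm{g}+\bm{z}_-\|^2}{2}=\Big\|\bm{g}-\frac{\bm{z}_+-\bm{z}_-}{2}\Big\|^2+\Big\|\frac{\bm{z}_++\bm{z}_-}{2}\Big\|^2\ge\dist^2(\bm{g},\bar tZ)+\bar t^2F^2.
\]
The left side has expectation $\delta(\bm{v},\bm{x})$. The right side is at least the squared distance from $(\bm{g},0)$ to the closed convex cone
\[
\mathcal{K}:=\{(t\bm{z},tF):t\ge0,\ \bm{z}\in Z\}\subset\R^{n+1}.
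\]
Write $\mathcal{P}_{\mathcal{K}}(\bm{g},0)=(\bm{z}(\bm{g}),T(\bm{g}))$ and $d(\bm{g})=\|\bm{g}-\bm{z}(\bm{g})\|$. We have shown that $\E d^2+\E T^2\le M$. Both $d$ and $T$ are $1$-Lipschitz, because $\mathcal{P}_{\mathcal{K}}$ and ${\rm Id}-\mathcal{P}_{\mathcal{K}}$ are non-expansive.

Let $T_0$ be a median of $T$, and put $t_0=T_0/F$ and $D(\bm{g})=\dist(\bm{g},t_0Z)$. When $T\le T_0$ we have $\bm{z}(\bm{g})\in t_0Z$, and so $D\le d$. Thus the $2$-Lipschitz function $D-d$ has a non-positive median. A $b$-Lipschitz function of $\bm{g}$ has variance at most $b^2$, so its mean is within $b$ of any median. It follows that $\E D\le\E d+2$, $T_0\le\E T+1$ and ${\rm Var}\,D\le1$. By the triangle inequality in $\R^3$,
\[
R(t_0\bm{v})=T_0^2+\E D^2\le(\E T+1)^2+(\E d+2)^2+1\le(\sqrt M+\sqrt6)^2.
\]

\subsection{Proof of Theorem \ref{thm.upper}}\label{app.upper}
By Lemma \ref{lem.R}, $R(\bm{v})\le\rho^2$. Hence $\E f_{\bm{v}}(\bm{x})\le\rho$ and $\E\,\dist(\bm{g},Z_{\bm{v}})\le\rho$. For a unit vector $\bm{h}$ and $\bm{z}\in Z_{\bm{v}}$, we have $\langle\bm{g},\bm{h}\rangle-f_{\bm{v}}(\bm{h})\le\langle\bm{g}-\bm{z},\bm{h}\rangle\le\|\bm{g}-\bm{z}\|$. So Proposition \ref{prop.gordon}(b) gives, with the stated probability,
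\[
\|\bm{Ah}\|+f_{\bm{v}}(\bm{h})\ge(\sqrt{m-1}-\rho-u)\|\bm{h}\|\qquad\text{for all }\bm{h}.
\]
For $\bm{h}=\widehat{\bm{x}}-\bm{x}$ we have $\|\bm{Ah}\|\le2\varepsilon$ and $f_{\bm{v}}(\bm{h})\le f_{\bm{v}}(\widehat{\bm{x}})+f_{\bm{v}}(\bm{x})\le2f_{\bm{v}}(\bm{x})$. This proves \eqref{eq.err}.

\subsection{Proof of Theorem \ref{thm.lower}}\label{app.lower}
Put $L=10^5$ and $K=L^k$. We need two lemmas.

\begin{lem}\label{lem.moment}
There are probability laws $\nu_0,\nu_1$ on $\{0,\dots,K\}$, with rational masses and equal moments of orders $1,\dots,k$, such that $\nu_0(0)\ge1-3/L$, $\nu_1(1)\ge1-3/L$, and both second moments are at most $5L$.
\end{lem}
\begin{proof}
For a polynomial $P$ of degree at most $k$, Lagrange interpolation at $1,L,\dots,L^k$ gives
\[
P(0)=\sum_{j=0}^kc_jP(L^j),\qquad c_j=\prod_{0\le i\le k,\ i\ne j}(1-L^{j-i})^{-1}.
\]
The sign of $c_j$ is $(-1)^j$, and
\[
|c_j|\le L^{-j(j+1)/2}\prod_{d\ge1}(1-L^{-d})^{-2}\le2L^{-j(j+1)/2}.
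\]
Take one measure with mass $1$ at $0$ and masses $|c_j|$ at $L^j$ for odd $j$. Take another with masses $c_j$ at $L^j$ for even $j$. They have equal moments of orders $0,\dots,k$, and their common total mass is at least one. Normalize them to get $\nu_0$ and $\nu_1$. The claims follow from $\sum_{j\ge1}|c_j|\le3/L$ and $\sum_j|c_j|L^{2j}\le2\sum_{j\ge0}L^{j(3-j)/2}\le5L$.
\end{proof}

\begin{lem}\label{lem.typ}
Let $\Pi$ be a law with rational masses on a finite set. For all large $N$, there are $N$ random variables of law $\Pi$ that are $k$-wise independent and such that, in every outcome, each value $b$ occurs at most $2N\Pi(b)$ times.
\end{lem}
\begin{proof}
The law $\Pi$ is an image of the uniform law on $\mathbb{Z}_Q$ for some $Q$, so it suffices to treat that law. For a law on $\mathbb{Z}_Q^N$, $k$-wise uniformity consists of at most $(NQ)^k$ linear equations. By Carath\'eodory's theorem, as in \cite{koller}, some solution has at most $(NQ)^k+1$ atoms. Every translate of it is again a solution. Under a uniformly random translation, Hoeffding's inequality shows that some atom contains some value more than $2N/Q$ times with probability at most $Q((NQ)^k+1){\rm e}^{-2N/Q^2}$. This is less than one for large $N$.
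\end{proof}

\emph{Step 1: Patterns.} For $\iota\in\{0,1\}$, define a law $\Pi_\iota$ on binary $K\times K$ matrices. Draw $\ell\sim\nu_\iota$ and choose $\ell$ rows uniformly at random. In each chosen row, put a single $1$ in an independent uniform position. All other entries are zero.

Any $k$ rows have the same joint law under $\Pi_0$ and $\Pi_1$. Indeed, given $\ell$, the probability that exactly a prescribed subset of these rows is chosen is a polynomial in $\ell$ of degree at most $k$.

Fix $N=N(k)$ for which Lemma \ref{lem.typ} holds for both laws. Split the indices $j\in\{1,\dots,LN\}$ into $L$ \emph{bundles} of size $N$. Given $\theta\in\{1,\dots,L\}$, draw matrices $\bm{B}_j=(B_{jse})_{s,e\le K}$ from Lemma \ref{lem.typ}, independently across bundles. Use $\Pi_0$ in bundle $\theta$ and $\Pi_1$ in all other bundles.

\emph{Step 2: The operator.} Let $q=C_0m$. The signal space is the orthogonal sum of three Euclidean spaces, and we identify it with $\R^n$ through an orthonormal basis. Its elements are $(\bm{B},\bm{\zeta},\bm{w})$, where:
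\begin{itemize}
\item $\bm{B}=(\bm{B}_j)_{j\le LN}$ is a list of real $K\times K$ matrices. This block has dimension $r=LNK^2$. With $\ell_j:=\sum_{s,e}B_{jse}$, its norm is defined by
\[
\|\bm{B}\|^2:=\sigma^2\sum_j\big(\ell_j^2+\|\bm{B}_j\|_F^2\big),\qquad\sigma:=\frac1{8L\sqrt N}.
\]
\item $\bm{\zeta}$ lies in a subspace $E\subset\R^q$ of codimension $m$, chosen below.
\item $\bm{w}=(\bm{w}_{ij})_{i\le q,\,j\le LN}$, where each $\bm{w}_{ij}\in\R^K$ has entries summing to zero.
\end{itemize}
In particular $n\ge q$.

Let $\bm{A}_\zeta$ be the restriction of $\bm{A}$ to $E$. If $E$ is uniformly random, then $V:=E^\perp+{\rm range}(\bm{A}_\zeta^T)$ is a uniformly random subspace of dimension $2m$. For large $m$ we can thus fix an $E$ that satisfies Proposition \ref{prop.sub}(a) and for which $V$ satisfies Proposition \ref{prop.sub}(b) with probability at least $0.99$. Call $\bm{A}$ \emph{good} if $V$ has this property, $\|\bm{A}\|\le3\sqrt n$, and $\|\bm{A}_\zeta^T\bm{\lambda}\|\ge\|\bm{\lambda}\|$ for all $\bm{\lambda}$. Since $\dim E\ge3m$, the usual bounds on Gaussian singular values show that $\bm{A}$ is good with probability at least $0.98$ for large $m$.

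Set
\[
\tau:=\frac{\kappa\sqrt M}{200Lq},\qquad\Lambda:=30LNKn.
\]
We require $m\ge NK^2M$, which implies
\begin{align}\label{eq.tau}
\tau\sqrt q\le\sigma/K\le1.
\end{align}
The rows of $\Om$ are the functionals $B_{jse}$, together with the \emph{main rows}
\begin{align}\label{eq.rows}
D_{ijs}-\tau B_{jse},\qquad\text{where}\quad D_{ijs}:=\frac{\zeta_i+\tau\ell_j}{K}+\Lambda w_{ijs},
\end{align}
for $i\le q$, $j\le LN$ and $s,e\le K$. We call $(i,j)$ a \emph{chain} and $(i,j,s)$ a \emph{segment}. Because $\bm{w}_{ij}$ is orthogonal to the constant vectors,
\begin{align}\label{eq.chain}
\sum_sD_{ijs}=\zeta_i+\tau\ell_j,\qquad\sum_s|D_{ijs}|\ge\Lambda\|\bm{w}_{ij}\|.
\end{align}
It follows that $\Om$ is injective. Also $p=(q+1)r\le C_km$ for a suitable $C_k$.

\emph{Step 3: The priors and their marginals.} Under $\mu_\theta$, draw $\bm{B}$ as in Step 1 and set
\[
\bm{\zeta}=\bm{0},\qquad w_{ijs}=\frac{\tau}{\Lambda}\Big(\alpha_{js}-\frac{\ell_j}{K}\Big),\qquad\alpha_{js}:=\sum_eB_{jse}\in\{0,1\}.
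\]
Here $\|\bm{B}_j\|_F^2=\ell_j\le\ell_j^2$. The two lemmas give $\sum_j\ell_j^2\le10L^2N$ in every outcome, so $\|\bm{B}\|^2\le20/64$. By \eqref{eq.tau}, $\|\bm{w}\|^2\le qLNK\tau^2/\Lambda^2\le\frac12$. Thus $\mu_\theta$ is supported in the unit ball.

The main row \eqref{eq.rows} takes the value $\tau(\alpha_{js}-B_{jse})$ on the signal. Each analysis coefficient is therefore a function of one row of one matrix $\bm{B}_j$. Any $k$ of the matrices are independent, and any $k$ rows of one matrix have a law that does not depend on $\theta$. This proves claim 1.

\emph{Step 4: Each prior has good weights.} Put $\pi_j=1/N$ in bundle $\theta$ and $\pi_j=1/(10LN)$ elsewhere. Give each main row of chain $(i,j)$ the weight $\pi_j/K$. Give each row $B_{jse}$ the weight $\sigma/\sqrt r$.

Fix a signal of $\mu_\theta$ and a direction $\bm{h}=(\bm{B}',\bm{\zeta}',\bm{w}')$. Primes denote functionals evaluated at $\bm{h}$. The rows $B_{jse}$ contribute at least $-\|\bm{B}'\|$ to $f'_{\bm{v}}(\bm{x};\bm{h})$. Dropping the terms $\tau B'_{jse}$ from the main rows of a chain changes its contribution by at most
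\[
\frac{\pi_j\tau}{K}\sum_{s,e}|B'_{jse}|\le\pi_j\tau\|\bm{B}'_j\|_F.
\]
On the signal, all main rows are non-negative, and every segment contains a zero row. After the terms are dropped, a segment therefore contributes at least $\pi_j[(1-\frac1K)D'_{ijs}+\frac1K|D'_{ijs}|]$. If $\bm{B}_j=\bm{0}$, it contributes $\pi_j|D'_{ijs}|$. By \eqref{eq.chain}, the chain contributes at least
\[
\pi_j\Big(\chi_j|\zeta'_i+\tau\ell'_j|+\frac{\Lambda}{K}\|\bm{w}'_{ij}\|-\tau\|\bm{B}'_j\|_F\Big),\qquad
\chi_j:=\begin{cases}\frac12,&\bm{B}_j=\bm{0},\\-1,&\bm{B}_j\ne\bm{0}.\end{cases}
\]
At most $6N/L$ matrices in bundle $\theta$ are non-zero. Hence
\[
\sum_j\pi_j\chi_j\ge\frac12\Big(1-\frac6L\Big)-\frac6L-\frac1{10}\ge\frac15.
\]
Since $\sum_j\pi_j^2\le2/N$, the Cauchy--Schwarz inequality gives
\[
\sum_j\pi_j\big(|\ell'_j|+\|\bm{B}'_j\|_F\big)\le\frac{2\|\bm{B}'\|}{\sigma\sqrt N}=16L\|\bm{B}'\|.
\]
Also $\pi_j\Lambda/K\ge\sqrt n$. Summing over all chains and using Proposition \ref{prop.sub}(a), we obtain
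\[
f'_{\bm{v}}(\bm{x};\bm{h})\ge\frac{\kappa\sqrt q}{5}\|\bm{\zeta}'\|+\sqrt n\,\|\bm{w}'\|-b\|\bm{B}'\|,\qquad b:=16Lq\tau+1.
\]
Now \eqref{eq.thin} yields
\[
\sqrt{\delta(\bm{v},\bm{x})}\le\sqrt r+\frac{6b}{\kappa}=\sqrt r+0.48\sqrt M+\frac6\kappa\le\sqrt M,
\]
provided that $M\ge4(\sqrt r+6/\kappa)^2$. This proves claim 2.

\emph{Step 5: For any weights, most coordinates are pulled.} Fix a rule of order $k$ and a good $\bm{A}$. By claim 1, the weights $\bm{v}$ of the rule do not depend on $\theta$. Draw $\theta$ uniformly and then $\bm{x}\sim\mu_\theta$. Denote the weights of the main rows by $v_{ijse}$, and put
\[
W_{ijs}:=\sum_ev_{ijse},\qquad c_{ij}:=\min_sW_{ijs}>0.
\]
Say that the chain $(i,j)$ \emph{pulls} if $\bm{B}_j$ has exactly one non-zero entry $(s,e)$ and $v_{ijse}\le W_{ijs}/4$. At most three rows of a segment have more than a quarter of its weight. So a given chain fails to pull with probability at most $1/L+3/L+3/K\le7/L$.

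Say that the index $i$ is \emph{pulled} if its non-pulling chains account for less than one third of $\sum_jc_{ij}$. By Markov's inequality, this fails with probability at most $21/L$. By Markov's inequality again, at least $0.99q$ indices are pulled with probability at least $1-2100/L>0.97$. Assume that this event occurs.

\emph{Step 6: No solution is close to the signal.} Suppose that a solution $\widehat{\bm{x}}$ satisfies $\|\widehat{\bm{x}}-\bm{x}\|\le\tau\sqrt q/40$. Hats denote functionals evaluated at $\widehat{\bm{x}}$. Then $|\widehat\zeta_i|\le\tau/4$ for all but $q/100$ indices. Moreover, by \eqref{eq.tau},
\begin{align}\label{eq.close}
|\widehat\ell_j-\ell_j|\le\frac1{4K},\qquad|\widehat B_{jse}-B_{jse}|\le\frac1{4K}\qquad\text{for all }j,s,e.
\end{align}

By optimality, $\Om^T\bm{t}=\bm{A}^T\bm{\lambda}$ for some $\bm{\lambda}$ and some $\bm{t}$ with two properties. Each entry of $\bm{t}$ is bounded in magnitude by the weight of its row, and it equals that weight when the row is positive at $\widehat{\bm{x}}$. Define
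\[
F_{ijs}:=\sum_et_{ijse},\qquad\overline F_{ij}:=\frac1K\sum_sF_{ijs},\qquad\gamma_i:=\sum_j\overline F_{ij}.
\]
The $\bm{\zeta}$-block of the optimality equation reads $\mathcal{P}_E\bm{\gamma}=\bm{A}_\zeta^T\bm{\lambda}$. Thus $\bm{\gamma}\in V$ and $\|\bm{\lambda}\|\le\|\bm{\gamma}\|$. The $\bm{w}$-block of $\Om^T\bm{t}$ has entries $\Lambda(F_{ijs}-\overline F_{ij})$. Therefore
\[
|F_{ijs}-\overline F_{ij}|\le\Delta:=3\sqrt n\,\|\bm{\gamma}\|/\Lambda.
\]
Applying this to a segment of least weight shows that every chain has $\overline F_{ij}\ge-c_{ij}-\Delta$.

Now let $(i,j)$ pull and let $|\widehat\zeta_i|\le\tau/4$. By \eqref{eq.chain} and \eqref{eq.close}, $\sum_s\widehat D_{ijs}\ge\tau/2$. So some segment $s$ has $\widehat D_{ijs}\ge\tau/(2K)$. By \eqref{eq.close}, every row of that segment with $B_{jse}=0$ is positive at $\widehat{\bm{x}}$. There is at most one other row, and its weight is at most $W_{ijs}/4$. Hence $F_{ijs}\ge W_{ijs}/2$, and so $\overline F_{ij}\ge c_{ij}/2-\Delta$.

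Summing over $j$ gives $\gamma_i>-LN\Delta$ for every pulled $i$ with $|\widehat\zeta_i|\le\tau/4$. There are at least $0.98q$ such indices. Since the inequality is strict, $\bm{\gamma}\ne\bm{0}$. But then
\[
\sum_i\gamma_i^-\le\sqrt{0.02q}\,\|\bm{\gamma}\|+qLN\Delta\le(0.15+0.1)\sqrt q\,\|\bm{\gamma}\|<\tfrac13\sqrt q\,\|\bm{\gamma}\|,
\]
which contradicts $\bm{\gamma}\in V$.

Consequently, with probability at least $0.98\cdot0.97>0.9$ over $\bm{A}$, $\theta$ and $\bm{x}$, every solution satisfies
\[
\|\widehat{\bm{x}}-\bm{x}\|>\frac{\tau\sqrt q}{40}=\frac{\kappa}{8000L\sqrt{C_0}}\sqrt{\frac Mm}.
\]
The same probability bound holds conditionally on some value of $\theta$. The constant on the right does not involve $k$, and claim 3 follows.

\subsection{Proof of Theorem \ref{thm.lp}}\label{app.lp}
We first recall the uniqueness criterion of \cite{zhang}. The vector $\bm{x}$ is the unique solution exactly when $f'_{\bm{v}}(\bm{x};\cdot)$ is positive on ${\rm null}(\bm{A})\setminus\{\bm{0}\}$. Equivalently, the origin is interior to the projection of $\partial f_{\bm{v}}(\bm{x})$ onto ${\rm null}(\bm{A})$. This projection is an affine image of the box $\prod_{i\in\overline{\mathcal{S}}}[-v_i,v_i]$. So uniqueness is equivalent to the following two conditions:
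\begin{itemize}
\item[(i)] ${\rm null}(\bm{A})\cap{\rm null}(\Om_{\overline{\mathcal{S}}})=\{\bm{0}\}$, where $\Om_{\overline{\mathcal{S}}}$ consists of the rows indexed by $\overline{\mathcal{S}}$;
\item[(ii)] the equations in \eqref{eq.lp} have a solution with $|t_i|<v_i$ on $\overline{\mathcal{S}}$.
\end{itemize}
Condition (i) does not involve the weights.

Regard $(\bm{x},\bm{A})$ as pair number $N+1$. Choose $\bm{v}^\star$ close enough to the infimum that defines $m^\star$. By Proposition \ref{prop.gordon}(a), the event $\mathcal{G}$ that $\bm{v}^\star$ succeeds on all $N+1$ pairs has probability at least $1-\eta/2$. On $\mathcal{G}$, every pair satisfies (i), and a large multiple of $\bm{v}^\star$ lies in all $N+1$ polyhedra. Let $\bm{v}'$ be the lexicographic minimum of their intersection.

The points that precede $\bm{v}'$ lexicographically form a convex set. By Helly's theorem, some $p$ or fewer of the polyhedra already have no common point in this set. Hence at most $p$ pairs have the property that deleting that pair changes the minimum. By exchangeability, the probability that $\mathcal{G}$ occurs and the last pair has this property is at most $p/(N+1)\le\eta/2$. On the rest of $\mathcal{G}$ we have $\widehat{\bm{v}}=\bm{v}'\in\mathcal{V}(\bm{x},\bm{A})$, so (ii) also holds.

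\subsection{Proof of Theorem \ref{thm.hard}}\label{app.hard}
\emph{Step 1: The source problem.} Guruswami and Raghavendra \cite{gr} proved the following for all constants $\epsilon_0,\delta_0>0$. Given linear equations with integer coefficients and three variables each, it is NP-hard to distinguish the case where an integer assignment satisfies a fraction $1-\epsilon_0$ of them from the case where no real assignment satisfies more than a fraction $\delta_0$.

Take $\epsilon_0=1/(5n)$ and $\delta_0=1/9$. By the method of conditional expectations, color the variables with colors $1,2,3$ so that at least $2/9$ of the equations have distinctly colored variables. Keep only these equations. Each has the form $\sum_{l=1}^3\alpha_lX_l=b$, where $X_l$ is a variable of color $l$. In the \emph{yes} case, a fraction $1-1/n$ of them can be satisfied. In the \emph{no} case, at most one half can.

Call a positive number \emph{moderate} if it and its reciprocal are at most $2^{{\rm poly}(I)}$, where $I$ is the input length and the polynomial does not depend on the instance. By Cramer's rule, an inconsistent subsystem has an integer combination, with coefficients of at most moderate size, that equates $0$ with a non-zero integer. So we can fix a moderate rational $\epsilon$ such that any subsystem satisfiable with all residuals smaller than $\epsilon$ in magnitude is exactly satisfiable.

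\emph{Step 2: The instance.} A \emph{test} consists of an equation, an ordered pair $(d,d')\in\{(4,5),(5,4)\}$, and signs $s,s'\in\{\pm1\}$. Each equation has eight tests. The vector $\bm{\xi}\in\R^5$ of a test is given by
\[
\xi_l=\alpha_l\quad(l\le3),\qquad\xi_d=-sb,\qquad\xi_{d'}=s'\epsilon.
\]
Let $\bm{e}_1,\dots,\bm{e}_5$ be the standard basis of $\R^5$. Form a list $\bm{c}_1,\dots,\bm{c}_J$ with the following entries:
\begin{itemize}
\item one entry $\bm{e}_l$ for each variable of color $l$;
\item two \emph{unit} entries $\bm{e}_4$ and $\bm{e}_5$;
\item ten \emph{offset} entries $\pm\bm{e}_1,\dots,\pm\bm{e}_5$;
\item for each test, five \emph{private} entries, namely a rational basis of $\bm{\xi}^\perp$ of polynomial bit length and the negative of its sum.
\end{itemize}
Write $n=n_0+5T$ with $21\le n_0\le25$. A signal is $(P,\bm{\zeta}_1,\dots,\bm{\zeta}_T)$, where $\bm{\zeta}_i\in\R^5$ and $P$ is a polynomial of degree less than $n_0$, identified with its coefficient vector. The rows of $\Om$ are
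\[
\langle\bm{c}_j,\bm{\zeta}_i\rangle+\tau P(j),\qquad i\le T,\ j\le J,
\]
where the moderate number $\tau$ is chosen in Step 4.

For a test, let $\mathcal{Z}$ index its private entries and the unit entry $\bm{e}_{d'}$. Let $\mathcal{N}$ index the variables of its equation and, if $s=-1$, also the unit entry $\bm{e}_d$. The signal of the test has all $\bm{\zeta}_i=\bm{0}$ and
\[
P(t)=\prod_{j\in\mathcal{Z}}(t-j)^2\prod_{j\in\mathcal{N}}\big((t-j)^2-\tfrac12\big),
\]
scaled into the unit ball by a positive rational. The degree is at most $20$. Among the integers, $P$ is zero on $\mathcal{Z}$, negative on $\mathcal{N}$, and positive elsewhere. The prior is uniform over the tests.

Fix a block $i$, denote its weights by $v_j$, and put $\bm{\Gamma}=\sum_jv_j\bm{c}_j$. For a direction $\bm{h}\in\R^5$ in this block, the directional derivative is
\begin{align}\label{eq.G}
G(\bm{h})=\langle\bm{\Gamma},\bm{h}\rangle-2\sum_{j\in\mathcal{N}}v_j\langle\bm{c}_j,\bm{h}\rangle+2\sum_{j\in\mathcal{Z}}v_j\langle\bm{c}_j,\bm{h}\rangle^-.
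\end{align}
Let $\vartheta_4,\vartheta_5$ be the weights of the unit entries. Put $U_{d,1}=\Gamma_d$ and $U_{d,-1}=2\vartheta_d-\Gamma_d$. For a variable $X$ of color $l$ whose entry has weight $v_X$, put $\widetilde X=\Gamma_l-2v_X$. Then
\begin{align}\label{eq.test}
G(\pm\bm{\xi})=\epsilon\vartheta_{d'}\pm\Big(\sum_{l=1}^3\alpha_l\widetilde X_l-bU_{d,s}+s'\epsilon(\Gamma_{d'}-\vartheta_{d'})\Big).
\end{align}

\emph{Step 3: The no case.} Fix arbitrary positive weights and a block. Choose $(d,d')$ with $\vartheta_d\ge\vartheta_{d'}$. Since $U_{d,1}+U_{d,-1}=2\vartheta_d$, we can choose $s$ with $U:=U_{d,s}\ge\vartheta_d$.

Suppose that an equation has $G(\bm{\xi})>0$ and $G(-\bm{\xi})>0$ for both values of $s'$. Averaging \eqref{eq.test} over $s'$ gives $|\sum_l\alpha_l\widetilde X_l/U-b|<\epsilon$. By the choice of $\epsilon$, this can hold for at most half of the equations. So for at least $1/16$ of the tests, the block contains a descent ray. Rays in different blocks are orthogonal, and therefore
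\[
\E\,\delta(\bm{v},\bm{x})\ge\frac{T}{32}\ge\frac{n-25}{160}\ge\frac n{170}.
\]

\emph{Step 4: The yes case.} The satisfiable subsystem has a solution $X^\star$ with entries bounded in magnitude by a moderate $H$. In every block, set
\[
\vartheta_4=\vartheta_5=1,\qquad v_X=(H+1-X^\star)/2.
\]
Give all private entries a common weight $W$. Choose positive offset weights so that $\bm{\Gamma}=(H+1,H+1,H+1,1,1)$. Then $\widetilde X=X^\star$ and $U_{d,s}=1$. By \eqref{eq.test}, every test of a satisfied equation has $G(\pm\bm{\xi})=\epsilon$.

For such a test, write $\bm{h}=t\bm{\xi}+\bm{h}_\perp$ with $\bm{h}_\perp\perp\bm{\xi}$. The private entries sum to zero, so their terms in the last sum of \eqref{eq.G} add up to $W\sum_j|\langle\bm{c}_j,\bm{h}_\perp\rangle|$. This is at least a moderate multiple of $W\|\bm{h}_\perp\|$. The rest of \eqref{eq.G} has a moderate Lipschitz constant that does not depend on $W$. So for a large moderate $W$,
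\[
G(\bm{h})\ge\epsilon|t|+\|\bm{h}_\perp\|\ge\epsilon'\|\bm{h}\|
\]
with $\epsilon'$ moderate. All weights can be taken moderate. Hence there is a moderate $H'$, independent of $\tau$, such that every direction $(P',\bm{\zeta}')$ satisfies
\[
f'_{\bm{v}}(\bm{x};(P',\bm{\zeta}'))\ge\epsilon'\|\bm{\zeta}'\|-\tau H'\|P'\|.
\]
The bounds on $\epsilon'$ and $H'$ depend only on $I$ and $n$. We can therefore fix in advance a moderate rational $\tau\le\epsilon'/(20H'\sqrt n)$, and the instance is built in polynomial time.

By \eqref{eq.thin}, every test of a satisfied equation has $\delta(\bm{v},\bm{x})\le(5+\frac1{20})^2<26$. The remaining tests have probability at most $1/n$ and satisfy $\delta\le n$. Thus $\overline m(\mu)\le27$.

\end{document}
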